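# The cost of sample compression in asymmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlieb and Ozeri classify in quasi-metric spaces by compressing the sample to a small cover, which they compute deterministically in roughly quadratic time. We determine how far this can be improved. If the cover radius may grow by a factor $h$, then $n^{1+1/\lfloor\log_2(h+1)\rfloor\pm o(1)}$ distance queries are necessary and sufficient for a deterministic algorithm. In particular, quadratic time is essentially optimal for every $h<3$. When the outer-constant is bounded and the spread is polynomial, the complexity drops to $n\log^{\Theta(1)}n$, but the linear time available in doubling metrics is impossible.

&nbsp;

A *quasi-metric* is a distance function that satisfies the triangle inequality but need not be symmetric. Gottlieb and Ozeri (2019) introduced a directional analogue of the doubling constant for these spaces, the *outer-constant* $\lambda$. They showed that it bounds the size of a cover of the sample, and thereby the generalization error of a classifier that retains only the cover.

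Training this classifier amounts to computing the cover. In a metric space this is easy: if $k$ points cover the sample with radius $\alpha$, then repeatedly choosing an uncovered point gives at most $k$ points that cover it with radius $2\alpha$, in time $O(nk)$. Gottlieb and Ozeri observed that this rule fails without symmetry. In its place they gave a greedy algorithm running in time $O(n^2)$, and an iterated version that returns $\lambda^{O(\log(\mathrm{diam}/\alpha))}$ points in time $O(n^2\log^*n)$. Both are deterministic, and both read the entire distance matrix. We ask how much of it must be read.

**Our contribution.** We first consider general quasi-metrics (Section 2). Suppose that $k$ points cover the sample with radius $\alpha$, where $\log n\le k\le n^{o(1)}$, and that we accept any cover of size $n^{o(1)}$ and radius $h\alpha$. We find the exact exponent of the deterministic query complexity for every fixed $h$:

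| radius factor $h$ | $[1,3)$ | $[3,7)$ | $[7,15)$ | $[2^L-1,\,2^{L+1}-1)$ |
|---|---|---|---|---|
| queries, up to $n^{o(1)}$ | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n^{1+1/L}$ |

The lower bound (Theorem 3) is unconditional. The matching algorithm (Theorem 5) has running time comparable to its number of queries.

We then take $\lambda$ and $\mathrm{diam}/\alpha$ to be constant, and the spread to be polynomial (Section 3). Here $\Omega(n\log n/\log\log n)$ queries are necessary, even to compress the sample by a factor of four (Theorem 6). On the other hand, the guarantee of the iterated greedy algorithm can be attained in time $n\log^{O(1)}n$ (Theorem 7). We do not determine the exponent of the logarithm.

**Related work.** Minimizing the radius of a cover is the asymmetric $k$-center problem, whose polynomial-time approximability is $\Theta(\log^*n)$ under a standard complexity assumption (Panigrahy and Vishwanathan, 1998; Chuzhoy et al., 2005). That hardness result does not bound the number of queries. We know of no earlier deterministic trade-off between queries and radius for this problem.

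The closest results concern other problems. Chang (2015) showed that the best deterministic ratio for metric 1-median with $O(n^{1+\epsilon})$ queries is $2\lceil1/\epsilon\rceil$. Bateni et al. (2023) and Costa and Farokhnejad (2025) gave related lower bounds for dynamic metric $k$-center and for metric $k$-median. From these works we take the idea of an adversary that tracks how often each point is queried, and plants a good solution among the rarely queried points. In tournaments, Ajtai et al. (2015) showed that finding a vertex that reaches all others in $h$ steps takes $n^{1+\Theta(2^{-h})}$ deterministic queries. With $n^{1+\epsilon}$ queries, the loss is therefore logarithmic in $1/\epsilon$ for tournaments, linear for the metric median, and exponential for our problem.

Our algorithms use the reweighting method of Clarkson (1995) and of Brönnimann and Goodrich (1995), the standard sampling property of lines in a finite plane, and a hierarchy modeled on the navigating nets of Krauthgamer and Lee (2004).

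## 1 Preliminaries

**Distance spaces.** The input is a set $S$ of $n\ge2$ points with a finite, non-negative distance $\rho$ that obeys the triangle inequality and vanishes exactly on the diagonal. A *query* $(u,v)$, with $u\ne v$, returns $\rho(u,v)$ in unit time. The largest distance is denoted $\mathrm{diam}$, and the *spread* is its ratio to the smallest positive distance. We write $\log$ for $\log_2$.

**Balls and covers.** Let $B^{\rm out}_r(x)=\{y:\rho(x,y)\le r\}$ and $B^{\rm in}_r(y)=\{x:\rho(x,y)\le r\}$. A set $C$ is said to *$r$-cover* $Y$ if $Y\subseteq\bigcup_{c\in C}B_r^{\rm out}(c)$. It is an *$r$-cover* if it $r$-covers $S$. These are the outer-covers of Gottlieb and Ozeri, and our results transfer to inner-covers by reversing $\rho$.

The outer-constant $\lambda\ge2$ is the least number such that every out-ball is covered by $\lambda$ out-balls of half its radius. By iteration, an out-ball of radius $R$ is covered by $\lambda^{\lceil\log(R/r)\rceil}$ out-balls of radius $r\le R$.

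**Greedy cover.** To $r$-cover $Y$ using points from a list $A$, the greedy algorithm repeatedly takes the point that covers the most uncovered points. It runs in time $O(|A||Y|)$. Suppose that some $p$ points of $A$ cover $Y$, or that each point of $Y$ is covered by at least a $1/p$ fraction of $A$. Then every step covers at least a $1/p$ fraction of what remains, so the output has size at most $1+p\ln|Y|$.

## 2 Computing covers in general quasi-metrics

We begin with an adversary that serves for both of our lower bounds. We then apply it to general quasi-metrics, and show that the resulting bound is tight.

### 2.1 The adversary

Fix $D>0$ and an integer $M\ge1$. Put
$$\theta_j=D/2^{j+1}\quad(j\ge0),\qquad G_0=0,\qquad G_j=(2M)^j/2\quad(j\ge1).$$

The two points of a query are *partners*. The degree $\deg(v)$ counts the queries involving $v$ so far, and the *level* $\ell(v)$ is the largest $j$ with $\deg(v)\ge G_j$. Each query is handled using the levels just before it.

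The adversary may also *freeze* a point at a level $i\ge1$ that is no smaller than the level it had in any past query. Its level then stays $i$ forever. Points of level $0$ are *light*.

The adversary keeps two weighted digraphs on $S$, both initially empty: $H$, with shortest-path distance $d$, and an auxiliary graph $\Gamma$, with shortest-path distance $\sigma$. It handles a query $(u,v)$ as follows.

1. Add to $\Gamma$ two opposite *query arcs* between the partners. If one partner $a$ is light and the other is $b$, then $a\to b$ has length $\theta_{\ell(b)}$ and $b\to a$ has length $D-\theta_{\ell(b)}$. If neither is light, both arcs have length $D/2$.
2. Add to $H$ an arc $u\to v$ of length $D-\sigma(v,u)$, and answer $d(u,v)$.

The two lengths in step 1 sum to $D$, so the arc added to $H$ is at least as long as its counterpart in $\Gamma$. Hence in either graph, an arc that was created by a query and enters $v$ has length at least $\theta_{\ell(v)}$. For light $v$ this is $D/2$.

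We maintain the following invariant:
$$d\ge\sigma,\quad\text{and every past query }(p,q)\text{ with answer }a\text{ satisfies }\ a=d(p,q)\le D-\sigma(q,p).\tag{1}$$

**Lemma 1.** *Answering a query preserves (1). Further, suppose that only query arcs enter light points in $\Gamma$. Let $F$ be a set of weighted arcs with light tails, such that every path in $F$ from a point $r$ to a point $y\neq r$ has length at least $D-\sigma(y,r)$. Then (1) is preserved by adding $F$ to $H$, and to $\Gamma$ with the same or smaller non-negative lengths.*

**Proof.** Each new arc of $H$ is at least as long as its counterpart in $\Gamma$, the distance $\sigma$ only decreases, and a new answer satisfies (1) by construction. It remains to show that no past query $(p,q)$ acquires a shorter path in $H$. Below, $\sigma$ is taken after step 1 in the first case, and before adding $F$ in the second.

Let $P$ be a simple path from $p$ to $q$ that uses new arcs. By (1), it suffices to show that its length satisfies $|P|+\sigma(q,p)\ge D$. Let its maximal runs of new arcs lead from $r_1$ to $y_1$, and so on up to $r_m$ to $y_m$. If $m=1$, then
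$$|P|+\sigma(q,p)\ge\sigma(p,r_1)+\big(D-\sigma(y_1,r_1)\big)+\sigma(y_1,q)+\sigma(q,p)\ge D.$$
If $m\ge2$, we are in the second case, and $|P|+\sigma(q,p)\ge\sigma(y_1,r_2)+\sigma(y_m,r_1)$. Each term on the right is the distance to a light point from a different point, and so is at least $D/2$. ∎

Next we show that the out-balls of $\sigma$ are small once a few points are discarded. Let $N_0(y)=\emptyset$. For $j\ge1$, let $N_j(y)$ consist of

- the partners of $y$ in its first $G_j$ queries, and
- the points of $N_{j-1}(v)$, for each partner $v$ of $y$ in its first $M$ queries.

By induction, $N_{j-1}(y)\subseteq N_j(y)$ and $|N_j(y)|\le G_j+2MG_{j-1}\le2G_j$.

A point $v$ that is not light *kills* itself. It also kills $N_{\ell(v)-1}(v)$ if it is unfrozen, and $N_{\ell(v)}(v)$ if it is frozen. The points not killed are *live*, and they form a set $W$ of light points. Since $1+2G_{i-1}\le2G_i/M$ for $i\ge1$,
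$$\begin{gathered}\text{an unfrozen }v\text{ kills at most }2\deg(v)/M\text{ points,}\\ \text{a point frozen at level }i\text{ kills at most }2G_{i+1}/M\text{ points.}\end{gathered}\tag{2}$$

**Lemma 2.** *Let $x$ be live, and let $P$ be a simple path of query arcs in $\Gamma$ from $y\ne x$ to $x$. If $|P|<D-\theta_j$, then either $x\in N_j(y)$, or $y$ is frozen at a level below $j$ and $x$ is a partner of $y$. In particular, if $y$ is frozen then $|P|\ge D-\theta_{\ell(y)}$.*

**Proof.** The last claim follows from the first with $j=\ell(y)$, since a frozen $y$ kills $N_{\ell(y)}(y)$. We prove the first by induction on the number of arcs.

If $P$ is a single arc, its length is $D-\theta_i$, where $i$ was the level of $y$ in that query. Thus $i<j$. If $y$ was frozen at the time, the second alternative holds. Otherwise its degree was below $G_{i+1}\le G_j$, so $x\in N_j(y)$.

Now let $P$ have several arcs. The last has length at least $D/2$, so $j\ge1$ and the first arc $y\to v$ is shorter than $D/2$. Hence $y$ was light in that query, which was one of its first $M$. The arc has length $\theta_i$ with $1\le i\le\ell(v)$, and the rest of $P$ is shorter than $D-\theta_j-\theta_i$. This is below $D-\theta_{\ell(v)}$, so by induction $v$ is not frozen.

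If $i>j$, induction gives $x\in N_j(v)\subseteq N_{\ell(v)-1}(v)$, which is impossible for live $x$. So $i\le j$, and the rest of $P$ is shorter than $D-2\theta_j=D-\theta_{j-1}$. Induction now gives $x\in N_{j-1}(v)\subseteq N_j(y)$. ∎

### 2.2 Lower bound

**Theorem 3.** *Let $L\ge1$ and $t\ge2$ be integers, and put*
$$k=\left\lceil\frac{\log n}{\log t}\right\rceil,\qquad M=\left\lfloor\frac12\Big(\frac n{8t}\Big)^{1/L}\right\rfloor.$$
*Suppose $M\ge1$. For every deterministic algorithm there is an $n$-point quasi-metric with a $1$-cover of size at most $k$, on which the algorithm makes more than $nM/8$ queries, or outputs more than $t$ points, or outputs a set that is not an $h$-cover for any $h<2^{L+1}-1$.*

**Proof.** Run the adversary with $D=2^{L+1}$, so that $\theta_L=1$. Freeze a point at level $L$ when its degree reaches $G_{L+1}$. Allow the algorithm $nM/8$ queries, and let $C$ be its output. If it has not produced a set of at most $t$ points, put $C=\emptyset$.

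The degrees sum to at most $nM/4$, so (2) gives $|W|\ge n/2$. For $y\in S$ let
$$T(y)=\{x\in W:\sigma(y,x)<D-1\}.$$
By Lemma 2, $T(y)\subseteq N_L(y)\cup\{y\}$, and so $|T(y)|\le(2M)^L+1<n/(4t)$. Therefore $W'=W\setminus\bigcup_{c\in C}T(c)$ has at least $n/4$ points.

Draw $k$ points uniformly and independently from $W'$. For a fixed $y$, they all fall in $T(y)$ with probability less than $t^{-k}\le1/n$. So some set $R\subseteq W'$ of at most $k$ points is contained in no $T(y)$. For each $y\notin R$, add an arc of length $1$ to $y$ from a point of $R\setminus T(y)$. No two of these arcs form a path, so Lemma 1 applies.

Let $\rho=\min\{d,D-1\}$. All arcs of $\Gamma$ have length at least $1$, so by (1) this quasi-metric agrees with every answer given. The set $R$ is a $1$-cover. A path from $C$ uses only old arcs until it first reaches $R$, and by the choice of $W'$ it has then travelled at least $D-1$. So no point of $R$ is within distance less than $2^{L+1}-1$ of $C$. ∎

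Taking $L=1$, we see that the running time of the greedy algorithm is optimal up to a factor $O(t)$, even if the radius may grow by any factor below $3$. At the other extreme, take $t=\lceil\log n\rceil$ and $L=\Theta(\log n/\log\log n)$. It follows that a deterministic algorithm for asymmetric $k$-center with $n\cdot\mathrm{poly}(k,\log n)$ queries has approximation ratio $n^{\Omega(1/\log\log n)}$. In metric spaces, $nk$ queries give ratio $2$ (Gonzalez, 1985).

### 2.3 A matching algorithm

Suppose that $S$ has a $1$-cover of size at most $k$. Put $\theta_i=2^{L-i}$, $\eta=1/(6kL)$ and $m=\eta^{-3}$. Let $q$ be a prime between $\max\{m,(2n)^{1/L}\}$ and twice this value. Call a point $y$ *$i$-far* from a list $A$ if at most an $i\eta$ fraction of the entries $x$ of $A$ satisfy $\rho(x,y)\le\theta_i$. Lists may contain repetitions.

Far points for short lists can be merged into a far point for a long list, at the price of halving the distance. For $2\le i\le L$, index a list $A$ of length $q^i$ by $\mathbb F_q^2\times\{1,\dots,q^{i-2}\}$, and fix $m$ directions in the plane $\mathbb F_q^2$. Each of the $mq$ lines $e$ in these directions determines a sublist $A_e$ of length $q^{i-1}$.

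**Lemma 4.** *Given for each line $e$ a point $y_e$ that is $(i-1)$-far from $A_e$, one can find a point that is $i$-far from $A$ using $mq^{i+1}$ queries.*

**Proof.** Query the distances from all entries of $A$ to all points $y_e$. If some $y_e$ is $i$-far from $A$, return it. Otherwise, by averaging, some entry $x$ has $\rho(x,y_e)\le\theta_i$ for more than an $\eta$ fraction of the lines. Call these lines good, and return $x$.

Let $f$ be the indicator of the entries $z$ with $\rho(z,x)\le\theta_i$. Let $\mu$ be its mean on $A$, and $\mu_e$ its mean on $A_e$. For a good line, $f(z)=1$ implies $\rho(z,y_e)\le\theta_{i-1}$, so $\mu_e\le(i-1)\eta$.

For each direction, consider the space of mean-zero functions that are constant on every $A_e$ of that direction. The projection of $f$ onto this space equals $\mu_e-\mu$ on $A_e$. The $m$ spaces are orthogonal, because non-parallel lines meet in exactly one point. Bessel's inequality gives $m\,\mathbb E_e(\mu_e-\mu)^2\le1$. If $\mu>i\eta$, the good lines alone would make the left side exceed $m\eta^3=1$. So $x$ is $i$-far from $A$. ∎

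**Theorem 5.** *Given $L,k\ge1$ and a quasi-metric with a $1$-cover of size at most $k$, a deterministic algorithm finds a $(2^L-1)$-cover of size at most $1+k\ln n$ in time $(2kL\log n)^{O(L)}\,n^{1+1/L}$. With the same queries and unrestricted time, it finds one of size at most $k$.*

**Proof.** Let $g=\lceil1+\eta^{-1}\ln n\rceil$ and $Y_0=S$. In phase $j=1,\dots,L-1$ we compute a set $Y_j$ of size at most $g^jq^{L-j}$ that $\theta_j$-covers $Y_{j-1}$.

Split $Y_{j-1}$ into at most $g^{j-1}q^{L-j}$ blocks of at most $q$ points. To find a point that is $j$-far from a list $A$ of length $q^j$, query all distances from $A$ to the first unfinished block. If the block contains such a point, return it. Otherwise each of its points is $\theta_j$-covered by more than an $\eta$ fraction of $A$. In that case cover the block greedily with at most $g$ points, add these to $Y_j$, declare the block finished, and try the next one. The whole phase stops as soon as the last block is finished, and $Y_j$ is then as required.

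Until that happens, recursive use of Lemma 4 finds an $L$-far point for any list of length $q^L$. We force the phase to stop by reweighting. Give each point weight $w(x)=1$, and repeat the following round.

1. Form a list of length $q^L$ with at least $q^Lw(x)/(2w(S))$ copies of each $x$. This is possible since $q^L\ge2n$.
2. Find a point $y$ that is $L$-far from the list.
3. Double the weights in $B_1^{\rm in}(y)$.

The ball $B_1^{\rm in}(y)$ carries at most a $2L\eta=1/(3k)$ fraction of the weight, and it contains a point of the optimal cover. After $T$ rounds we therefore have $2^{T/k}\le w(S)\le ne^{T/(3k)}$, which gives $T\le3k\ln n$. So the phase stops after at most this many complete rounds.

After the last phase, query all distances from $S$ to $Y_{L-1}$, and $1$-cover $Y_{L-1}$ greedily, or optimally if time is unrestricted. The result covers $S$ with radius $\theta_1+\dots+\theta_L=2^L-1$.

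For the cost, the finished blocks of phase $j$ account for at most $g^{j-1}q^{L+1}$ queries. Apart from these, finding an $i$-far point takes $Q_i$ queries, where $Q_j\le q^{j+1}$ and $Q_i\le mqQ_{i-1}+mq^{i+1}$. Hence $Q_L\le Lm^Lq^{L+1}$. The final step takes at most $ng^{L-1}q$ queries. Since $q^{L+1}\le(2m)^{L+1}(2n)^{1+1/L}$, the total is as claimed. The remaining work is proportional to the number of queries, up to arithmetic on $O(k\log n)$-bit weights. ∎

Theorems 3 and 5, with $L=\lfloor\log(h+1)\rfloor$ and distances scaled by $\alpha$, give the table in the introduction.

Determinism is essential to the lower bound. With high probability, $O(k\log n)$ points drawn according to $w$ hit every ball $B^{\rm in}_1(y)$ of relative weight above $1/(3k)$. Then either they form a $1$-cover, or any point they miss can serve as $y$ in step 3. This is the usual randomized reweighting algorithm, and it makes $O(nk^2\log^2n)$ queries.

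## 3 Computing covers when the outer-constant is bounded

Theorem 3 gives no control over the outer-constant. In a metric space with $\lambda$ and $\mathrm{diam}/\alpha$ constant, a cover of constant size is found in time $O(n)$. We show that quasi-metrics require an additional factor that is nearly logarithmic, and that a polylogarithmic factor suffices.

### 3.1 Lower bound

To keep $\lambda$ bounded, the adversary gathers its frozen points into tiny clusters, and gives each cluster its own distance scale. The algorithm must spend $\Omega(n)$ queries to use up one scale.

**Theorem 6.** *There is a constant $c>0$ such that the following holds for all large $n$. For every deterministic algorithm there is an $n$-point quasi-metric with $\lambda\le9$, all positive distances in $[n^{-O(1)},1]$, and a $\frac13$-cover of size two, on which the algorithm makes more than $cn\log n/\log\log n$ queries or fails to output a $\frac13$-cover of size at most $n/4$.*

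**Proof.** Let $\beta=\lceil c\log n/\log\log n\rceil$, and allow the algorithm $\beta n$ queries. Run the adversary with $D=1$ and $M=16\beta$. Put $L=200\beta+1$ and $\epsilon=\theta_L/(4n)$. For small enough $c$ we have $2G_{L+1}=(32\beta)^{L+1}\le n^{0.1}$. Say that $y$ *forbids* a live point $x$ if $\sigma(y,x)<1$.

*Combs.* The adversary works in epochs $i=1,2,\dots$. In epoch $i$ it builds a *comb*, a directed path with one pendant leaf at each vertex, whose first vertex is its *top*. The comb starts empty. Whenever an unfrozen point $y$ reaches degree $G_{i+1}$, the adversary does the following, handling the two partners of a query one at a time.

- If the degrees in comb $i$ sum to at least $n/100$, begin epoch $i+1$ and leave $y$ unfrozen.
- Otherwise freeze $y$ at level $i$ and make it a member of comb $i$. Choose a live point $z$ forbidden by no member. Add arcs from $z$ to $y$ and to the previous top, if there is one, of length $\epsilon$ in $H$ and $0$ in $\Gamma$. Freeze $z$ at level $i$ and make it the new top.

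Lemma 1 applies to these arcs, once we show that $z$ exists. The combs are disjoint and all degrees sum to at most $2\beta n$, so there are at most $L$ epochs. Charging the points killed by $z$ to $y$, we see from (2) that at most $8\beta n/M=n/2$ points are killed at any time.

Consider a simple path in $\Gamma$ of length less than $1$ that ends at a live point and uses a comb arc. Let its last such arc belong to comb $i'$. By Lemma 2, the part after this arc has length at least $1-\theta_{i'}$. Entering comb $i'$ costs at least $\theta_{i'}$, so the path must have started inside that comb.

In epoch $i$ all lengths in $\Gamma$ are multiples of $\theta_i$, so a length below $1$ is also below $1-\theta_{i+1}$. Lemma 2 and the previous paragraph now give three facts.

- (a) An unfrozen point $y$ forbids only points of $N_{i+1}(y)\cup\{y\}$, and so at most $n^{0.1}+1$ points.
- (b) A point forbidden by a member of comb $i$ is a partner of some member $v$, or lies in $N_{i+1}(v)$ for some member $v$.
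- (c) If $v$ is in comb $i'$ and $x$ is live, then $\sigma(v,x)\ge1-\theta_{i'}$.

When $z$ is chosen, the degrees in comb $i$ sum to at most $n/100+G_{i+1}$, and at least half of its members have degree at least $G_{i+1}$. By (b), they forbid at most $5(n/100+G_{i+1})<n/2$ points. So $z$ exists.

*Trees.* Let $C$ be the output, with $C=\emptyset$ if the algorithm has not produced a set of at most $n/4$ points. Let $U$ be the set of unfrozen points, and $W'=W\setminus C$, so that $|W'|\ge n/4$. We partition $U$ into two out-trees of out-degree at most $8$ and depth $O(\log n)$. Their roots and internal nodes will lie in $W'$ and be forbidden by none of their proper descendants.

Draw $\lceil n^{0.2}\rceil$ points uniformly and independently from $W'$. By (a), the expected number of pairs of draws in which one forbids the other is $O(n^{-0.5})$. The expected number of points of $U$ that forbid some draw is $O(n^{0.3})$. So there is a set $K\subseteq W'$ of $\lceil n^{0.2}\rceil$ points, none forbidding another, such that the set $E\supseteq K$ of points of $U$ that forbid a point of $K$ has size at most $\sqrt n$.

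Split $U\setminus E$ into $O(n^{0.15})$ groups of size at most $n^{0.85}$, and let $E$ be one more group. Build a tree above each group, layer by layer: divide the current layer into bunches of eight, with one bunch possibly smaller, give each bunch a parent, and stop when a layer of parents has a single point. Each parent is a point of $W'\setminus E$ that has not yet been a parent and is forbidden by none of its descendants. Such a point exists, since at most $n/7+o(n)$ parents are used in total, and the descendants of a node forbid $O(n^{0.95})$ points.

Join the roots of all groups other than $E$ in the same way, now taking the $O(n^{0.15})$ parents from $K$. Their descendants lie in $K$ or outside $E$, and so do not forbid them. Finally, delete every leaf whose point also serves as a parent. This leaves the two required trees.

Give a tree arc leaving depth $a$ the length $\epsilon4^{-a}$. From one of the two roots, add an arc of length $\theta_i$ to the top of each non-empty comb $i$. By construction and by (c), Lemma 1 applies to all these arcs together. So $\rho=\min\{d,1\}$ agrees with every answer given, and its positive distances are at least $n^{-O(1)}$.

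Each root $2\epsilon$-covers its tree, and each top $(\theta_L/4)$-covers its comb. As $\theta_1=1/4$, the two roots form a $\frac13$-cover. They lie outside $C$, and every arc entering them has length at least $1/2$. So $C$ is not a $\frac13$-cover.

*The outer-constant.* Consider a ball $B^{\rm out}_s(u)$.

If $s<\theta_L$, the ball is reached using only tree arcs or only comb arcs. In a comb, all arcs have equal length, and three balls of radius $s/2$ suffice. In a tree, the ball is either $\{u\}$ or is covered by the balls of radius $s/2$ around $u$ and its at most eight children.

If $s\ge\theta_L$, the balls of radius $s/2$ around the two roots cover $U$ and every comb with $\theta_i\le s/4$. Entering comb $i$ costs at least $\theta_i$. So any other comb that meets the ball contains $u$ or has $s/4<\theta_i\le s$. There are at most three such combs, and each is covered from its top. Thus $\lambda\le9$. ∎

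### 3.2 A near-linear algorithm

**Theorem 7.** *Let $S$ be scaled so that its positive distances lie in $(1,\Delta]$, and let $0<\alpha\le\mathrm{diam}$. A deterministic algorithm finds an $\alpha$-cover of size at most $\lambda^{2\lceil\log(\mathrm{diam}/\alpha)\rceil+8}$ in time*
$$n\cdot\lambda^{O(\log(\mathrm{diam}/\alpha)+\log\log(2n))}\log^2(2\Delta).$$

**Proof.** Put $g=1+2\log n$, $r_j=(16g)^j$ and $R_j=4gr_j$.

*The hierarchy.* For each scale $j\ge0$ we maintain a set of *anchors* $z$ whose balls $B^{\rm in}_{r_j}(z)$ are disjoint. Each anchor has at most $g$ *centers* of scale $j$, all in $B^{\rm in}_{R_j}(z)$. Each point of $B^{\rm in}_{r_j}(z)$ is *marked* at scale $j$ with one of these centers that $R_j$-covers it. At scale $0$, every point is an anchor and is its own center. The other scales start empty.

An out-ball of radius $r_j$ contains at most one anchor of scale $j$. If a center of scale $j-1$ lies in $B^{\rm out}_{R_j}(x)$, then its anchor lies in $B^{\rm out}_{2R_j}(x)$, and $2R_j=128g^2r_{j-1}$. Hence
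$$B^{\rm out}_{R_j}(x)\text{ contains at most }\kappa:=g\lambda^{\lceil\log(128g^2)\rceil}\text{ centers of scale }j-1.\tag{3}$$

A center $y$ of scale $j-1$ is given a *parent* when one is first needed, and this parent is stored. It is a center $p$ of scale $j$ with $\rho(p,y)\le2R_j$. Following parents from any point $u$ leads to its *ancestor* of scale $j$, which covers $u$ with radius $\sum_{i\le j}2R_i\le r_{j+1}$.

*Finding a parent.* The call for $y$ at scale $j$ receives the ball $B^{\rm in}_{R_j}(y)$. It maintains a point $z$, a radius $R$ and the set $V=B^{\rm in}_R(z)$, starting from $z=y$ and $R=R_j$.

1. If some point of $B^{\rm in}_{r_j}(z)$ is marked at scale $j$, return its mark.
2. Set $X=\emptyset$. While some $u\in B^{\rm in}_{r_j}(z)$ is not $r_j$-covered by $X$, find its ancestor $p$ of scale $j-1$, recursing as needed. If $|B^{\rm in}_{R-2r_j}(p)|\le|V|/2$, replace $(z,R)$ by $(p,R-2r_j)$, update $V$, and restart from step 1. Otherwise add $p$ to $X$.
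3. Greedily choose points of $V$ that $(R-2r_j)$-cover $X$. Make $z$ an anchor of scale $j$ with these centers, mark $B^{\rm in}_{r_j}(z)$, and return the mark of $z$.

Each restart at least halves $|V|$, so there are at most $\log n$ restarts, and $R\ge4r_j$ throughout. Every ancestor $p'$ met in step 2 has $\rho(p',z)\le2r_j$. It follows that the ball tested in step 2, and the balls passed to recursive calls, lie inside $V$ and can be found by scanning $V$. It also follows that $\rho(z,y)\le R_j-R$. The returned center therefore covers $y$ with radius $R_j+r_j+(R_j-R)\le2R_j$.

In step 3, each point of $X$ is $(R-2r_j)$-covered by more than half of $V$. So at most $g$ centers are chosen, and they $R_j$-cover $B^{\rm in}_{r_j}(z)$. Step 1 ensures that this ball is disjoint from those of earlier anchors of scale $j$, since recursive calls affect only lower scales. The hierarchy is thus maintained.

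*Cost of the hierarchy.* The points of $X$ are distinct centers of scale $j-1$, each $R_j$-covered by more than half of $V$. By (3) and double counting, $|X|<2\kappa$. Excluding recursion, the call therefore takes time $O(g\kappa j\,|B^{\rm in}_{R_j}(y)|)$. By (3) again, the sizes of these balls sum to at most $\kappa n$ over all centers $y$ of scale $j-1$. So all calls up to scale $J$ together take time $O(g\kappa^2J^2n)$.

*The cover.* Let $J$ be the largest $j\ge1$ with $r_{j+1}\le\alpha/2$, or $0$ if there is none. Then $J\le\log\Delta$ and $r_J>\alpha/(512g^2)$. Start with $Y=\emptyset$. While some point is not $(\alpha/2)$-covered by $Y$, add its ancestor of scale $J$ to $Y$, scanning $S$ for the required balls. Each iteration adds a new center of scale $J$, and takes time $O((J+1)n)$ apart from the calls already counted. Hence $|Y|\le g\lambda^{\lceil\log(\mathrm{diam}/r_J)\rceil}$.

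We finish with the iterated greedy method of Gottlieb and Ozeri, which is now cheap because $Y$ is small. Let $k_s=\lambda^{\lceil\log(\mathrm{diam}/\alpha)\rceil+s}$, which bounds the size of an optimal $\alpha2^{-s}$-cover. For $s=4+\lceil\log g\rceil$ down to $4$, replace $Y$ by a greedily chosen subset of $S$ that $\alpha2^{-s}$-covers it.

The new size is at most $k_s(1+\ln|Y|)\le k_s^2$. Indeed, in the first step $1+\ln|Y|\le g\le k_s$. In later steps $1+\ln|Y|\le1+\ln k_{s+1}^2\le1+4\ln k_s\le k_s$, as $k_s\ge16$. These steps add at most $\alpha/8$ to the radius, and each takes time $O(n|Y|)$. The final set is an $\alpha$-cover of size at most $k_4^2$, and summing the costs gives the stated time. ∎

We conclude that for constant $\lambda\ge9$, constant $\mathrm{diam}/\alpha\ge3$ and polynomial spread, the deterministic complexity of computing a cover of constant size is $n\log^{\Theta(1)}n$.
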